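# Ideal Formulations of Planar Disjunctive Constraints with Logarithmically Many Variables via Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $\varepsilon>0$, every union of convex polygons with $N$ vertices in total has an ideal mixed-integer programming (MIP) formulation with $(1+\varepsilon)\log_2N+O(1)$ binary variables, polynomially many inequalities, and no auxiliary continuous variables, not even convex multipliers. The same holds in any fixed dimension if the graph of the convex hull admits a junction tree of bounded width. For univariate piecewise linear functions and planar obstacle avoidance, this lowers the total number of variables from linear to logarithmic. The construction gives some points many binary codes. Such repetition is needed: with one code of logarithmic length per polytope, generic instances require superpolynomially many inequalities. In fixed dimension, if the convex hull has a bounded number of vertices, a number of inequalities nearly linear in the total number of faces suffices.

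## 1 Introduction

Since the work of Balas [1] and of Jeroslow and Lowe [8], strong formulations of disjunctions have usually been paid for with additional variables. Consider the disjunctive constraint
$$x\in\Omega:=\bigcup_{i=1}^dP^i, \tag{1}$$
where $P^1,\dots,P^d\subseteq\mathbb R^n$ are nonempty polytopes, $d\ge2$, and $N:=\sum_i|\operatorname{ext}(P^i)|$. A formulation is *ideal* if the extreme points of its linear programming relaxation meet the integrality conditions. The ideal formulation of Balas makes one copy of $x$ for each polytope.

The number of binary variables can be made logarithmic. Vielma and Nemhauser [15] and Huchette and Vielma [6] write $x=\sum_v\lambda_vv$, with one multiplier for each vertex $v$, and impose a combinatorial disjunctive constraint on $\lambda$. Lyu, Hicks and Huchette [9] use junction trees to limit the number of copies of these multipliers. For a planar region with a connected partition into $d$ triangles, they lower the number of continuous variables from $3d$ to $d+2$.

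The continuous variables can also be removed. Given distinct codes $g^1,\dots,g^d\in\{0,1\}^r$, the *embedding formulation* of Vielma [14] is
$$(x,z)\in\operatorname{conv}\Big(\bigcup_{i=1}^dP^i\times\{g^i\}\Big),\qquad z\in\{0,1\}^r. \tag{2}$$
It is always ideal, but it may have many facets. With unit vectors as codes, its nontrivial facets correspond to those of the Minkowski sum of the polytopes (see Qu and Lee [10]). This gives polynomial size in fixed dimension, at the price of about $d$ binary variables.

Thus, even for a univariate piecewise linear function with $d$ pieces, each of these polynomial-size formulations has a number of variables that is at least linear in $d$. We ask whether the continuous variables can be removed while the number of binary variables stays logarithmic.

**Our contributions**

1. For fixed $\varepsilon>0$, every constraint (1) in the plane has an ideal formulation with $(1+\varepsilon)\log_2N+O(1)$ binary variables, no other auxiliary variables, and $N^{O(1)}$ inequalities. This holds in every fixed dimension if $\operatorname{conv}(\Omega)$ admits a junction tree of bounded width (Theorem 1). The polytopes may overlap arbitrarily.
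2. If the dimension and the number of vertices of $\operatorname{conv}(\Omega)$ are bounded, then $\log_2d+O(\log\log d)$ binary variables and $f(\log d)^{O(1)}$ inequalities suffice, where $f$ is the total number of faces of the polytopes (Theorem 2).
3. In fixed dimension and for generic data, every embedding formulation (2) with $O(\log d)$ binary variables needs at least $d^{\eta\log\log d}$ inequalities, for some constant $\eta>0$ (Theorem 3). Hence no choice of codes in (2) gives the first result.
4. The constraint $\operatorname{SOS}k(N)$ has an ideal formulation with $\log_2N+O(\log\log3k)$ binary variables, no auxiliary continuous variables, and $2\log_2N+O(k\log^{13}k)$ general inequalities (Theorem 4). The bound in [9] is $\lceil\log_2(N-k+1)\rceil+k-2$ binary variables, with twice as many inequalities.

The closest earlier work is [14], which notes the lack of a general formulation that is small, ideal and free of auxiliary continuous variables. Conforti, Di Summa and Faenza [3] study the number of variables when the dimension grows. They show that a number of additional variables linear in $n$ can be necessary for two polytopes given by inequalities. Our results concern fixed dimension and many polytopes.

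Several of our tools have known sources. The hierarchy of hull vertices resembles that of Dobkin and Kirkpatrick [4], and the partition of the tree is of the kind used by Frederickson [5]. Our sets of codes generalize the parity classes studied by Jeroslow [7]. The random labeling is in the spirit of the tree codes of Schulman [12]. The lower bound adapts the classical volume argument for triangulations of the cube (see [13]).

## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, and $h_K(w):=\max_{x\in K}w\cdot x$ for a nonempty compact set $K$.

**Definition 1 (pure formulations).** A *pure formulation* of $\Omega$ with $r$ binary variables is a polytope $Q\subseteq\mathbb R^n\times[0,1]^r$ such that $\Omega=\operatorname{Proj}_x\big(Q\cap(\mathbb R^n\times\{0,1\}^r)\big)$. Its *size* is the least number of linear inequalities that describe $Q$, variable bounds included.

**Definition 2 (junction trees of convex hulls).** Let $V$ be the vertex set of $\operatorname{conv}(\Omega)$, and let $G$ be the graph formed by its vertices and edges. A *junction tree* of $\operatorname{conv}(\Omega)$ is a tree $\mathcal T$ with a nonempty set $S^t\subseteq V$ at each node $t$, such that:

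- every vertex and every edge of $G$ is contained in some $S^t$;
- $S^t\cap S^{t'}\subseteq S^{t''}$ whenever $t''$ lies on the path between $t$ and $t'$.

Its *width* is $\max_t|S^t|$.

The least possible width is the treewidth of $G$ plus one. Triangulating a convex polygon by diagonals shows that *in the plane there is always a junction tree of width at most 3*. A stacked polytope in $\mathbb R^n$ has one of width $n+1$.

We specify a formulation by its fibers.

**Proposition 1.** For each $z\in\{0,1\}^r$, let $F(z)$ be a possibly empty polytope, and suppose that $\bigcup_zF(z)=\Omega$. Then $Q(F):=\operatorname{conv}\big(\bigcup_zF(z)\times\{z\}\big)$ is an ideal pure formulation of $\Omega$.

*Proof.* Each binary $z$ is an extreme point of $[0,1]^r$, so the fiber of $Q(F)$ over $z$ is $F(z)$. Every extreme point of $Q(F)$ lies in some $F(z)\times\{z\}$. ∎

**Proposition 2.** Let $Q\subseteq\mathbb R^m$ be a nonempty polytope, and let $\mathcal K$ be a finite family of pointed polyhedral cones that covers $\mathbb R^m$. The size of $Q$ is at most the total number of extreme rays of the cones
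$$E(K):=\{(u,\theta):u\in K,\ \theta\ge h_Q(u)\},\qquad K\in\mathcal K.$$
If $K$ is defined by $p$ inequalities and $h_Q=h_Y$ on $K$ for a finite set $Y$, then $E(K)$ has at most $2^{p+|Y|}$ extreme rays.

*Proof.* Each $(u,\theta)\in E(K)$ gives a valid inequality $u\cdot y\le\theta$ for $Q$. The cone $E(K)$ is pointed and polyhedral. Hence the inequalities given by its extreme rays imply $u\cdot y\le h_Q(u)$ for all $u\in K$, which proves the first claim. In the second claim, $E(K)$ is defined by $p+|Y|$ inequalities, and an extreme ray is determined by those that are tight on it. ∎

For $y,\sigma\in\{0,1\}^s$, let $|y|$ be the number of ones in $y$, and let $D(y,\sigma)$ be the set of positions where $y$ and $\sigma$ differ. Let $O_\sigma$ be the orthant of vectors $c$ with $c_l\ge0$ where $\sigma_l=1$ and $c_l\le0$ where $\sigma_l=0$. Then
$$c\cdot y=c\cdot\sigma-\sum_{l\in D(y,\sigma)}|c_l|\qquad\text{for }c\in O_\sigma. \tag{3}$$
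Given an integer $1\le a\le s$, define
$$B_j:=\{y\in\{0,1\}^s:|y|\equiv j \pmod{a+1}\},\qquad j=0,\dots,a.$$
We say that $y$ is *near* $\sigma$ if $|D(y,\sigma)|\le a$. At most $(s+1)^a$ vectors are near $\sigma$.

**Lemma 1.** We have $|B_0|\ge2^{s-a}$. If $y$ is not near $\sigma$, then each $B_j$ contains a vector $y'$ near $\sigma$ with $c\cdot y'\ge c\cdot y$ for all $c\in O_\sigma$.

*Proof.* On an $a$-dimensional face of the cube, the number of ones takes $a+1$ consecutive values. So the face meets every $B_j$. The vertices of the cube can be partitioned into $2^{s-a}$ such faces, which gives the first claim. For the second, take the face through $\sigma$ whose free positions are $a$ elements of $D(y,\sigma)$, and use (3). ∎

## 3 Junction Trees and Convex Hulls

In this section, we cut the polytopes into fragments and arrange the fragments on a tree.

**Lemma 2.** Let $\mathcal T$ be a junction tree of $\operatorname{conv}(\Omega)$, and let $U(w,\theta):=\{t:h_{S^t}(w)\ge\theta\}$.

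1. The set $U(w,\theta)$ is empty or connected. If it contains adjacent nodes $t,t'$, then $w\cdot v\ge\theta$ for some $v\in S^t\cap S^{t'}$.
2. For every subtree $\mathcal T'$, the set $\bigcup_{t\in\mathcal T'}\operatorname{conv}(S^t)$ is convex.

*Proof.* (1) From every vertex of a polytope there is a $w$-increasing path to the optimal face, and the graph of that face is connected. So $V_\theta:=\{v\in V:w\cdot v\ge\theta\}$ is empty or induces a connected subgraph of $G$.

Suppose that $U(w,\theta)$ has nodes on both sides of an edge $tt'$ of $\mathcal T$. Let $V_1,V_2$ be the unions of the sets on the two sides. Then $V_1\cap V_2=S^t\cap S^{t'}$, and no edge of $G$ joins $V_1\setminus V_2$ to $V_2\setminus V_1$. Since $V_\theta$ meets both $V_1$ and $V_2$, it meets $S^t\cap S^{t'}$. In particular, $t,t'\in U(w,\theta)$. Both assertions follow.

(2) Suppose that a point lies in the convex hull of the union but not in the union. After a translation, it is the origin. Then $U(w):=U(w,0)\cap\mathcal T'$ is a nonempty subtree for every $w$.

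For each $t\in\mathcal T'$, choose $w_t$ with $h_{S^t}(w_t)<0$. The subtree $U(w_t)$ lies in one component of $\mathcal T'-t$. Let $t$ select the edge leading to that component. There are fewer edges than nodes, so some edge $tt'$ is selected by both ends.

On the segment $[w_t,w_{t'}]$, consider the vectors $w$ for which $U(w)$ meets the side of $t$, and those for which it meets the side of $t'$. These two sets are closed and nonempty, and they cover the segment. So some $w$ belongs to both. By (1), there is $v\in S^t\cap S^{t'}$ with $w\cdot v\ge0$. This contradicts $w_t\cdot v<0$ and $w_{t'}\cdot v<0$. ∎

We use the following result, stated in terms of the sizes of the sets.

**Proposition 3 (Bodlaender [2]).** If a graph on $m$ vertices has a tree decomposition with sets of size at most $\omega$, then it has one with sets of size at most $3\omega$ on a rooted binary tree of depth $O(\log 2m)$.

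**Proposition 4.** Suppose that $\operatorname{conv}(\Omega)$ admits a junction tree of width at most $\omega$. Then there is a tree $\mathcal T^*$ with maximum degree at most 3 and $M=O(N\log N)$ nodes, carrying sets $S^t\subseteq V$ and possibly empty polytopes $R^t$, such that:

1. $1\le|S^t|\le3\omega$, and each set $\{t:h_{S^t}(w)\ge\theta\}$ is empty or connected;
2. $R^t\subseteq\operatorname{conv}(S^t)$ and $\bigcup_tR^t=\Omega$;
3. each $R^t$ has at most $(3\omega N)^{n+1}$ vertices.

*Proof.* Apply Proposition 3 to $G$. Since $G$ is connected, the nodes with nonempty sets form a subtree $\mathcal T$. It is a junction tree of depth $O(\log N)$.

By Lemma 2(2), the polytopes $\operatorname{conv}(S^t)$ cover $\operatorname{conv}(\Omega)$. For each vertex of $P^i$, choose a node whose polytope contains it. Let $\mathcal T_i$ be the union of the paths from these nodes to the root. By Lemma 2(2) again, $P^i\subseteq\bigcup_{t\in\mathcal T_i}\operatorname{conv}(S^t)$.

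The nodes of $\mathcal T^*$ are the $O(N\log N)$ pairs $(i,t)$ with $t\in\mathcal T_i$. The pair $(i,t)$ carries the set $S^t$ and the polytope $P^i\cap\operatorname{conv}(S^t)$. Arrange the pairs with a common $t$ in a path. Join the first node of this path to the last node of the path for the parent of $t$. All degrees are at most 3, and (2) holds. Contracting these paths gives a subtree of $\mathcal T$, so (1) follows from Lemma 2(1).

A vertex of $P^i\cap\operatorname{conv}(S^t)$ is the only common point of the affine hulls of a face of $P^i$ and a face of $\operatorname{conv}(S^t)$. Each of these hulls is spanned by at most $n+1$ vertices, which gives (3). ∎

A *cluster* is a nonempty connected set of nodes of $\mathcal T^*$ with at most three edges leaving it. Its *portals* are its nodes that have a neighbor outside it.

**Lemma 3.** For every integer $b\ge3$, each cluster $C$ can be partitioned into at most $16b$ clusters, each with at most $\max\{1,|C|/b\}$ nodes.

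*Proof.* Root $C$. Repeatedly take a deepest node with more than $|C|/b$ remaining descendants, itself included. Mark it and discard those descendants. This marks at least one and fewer than $b$ nodes. Each component of the unmarked part of $C$ has at most $|C|/b$ nodes.

Mark the portals too, and close the marked set under lowest common ancestors. The closure at most doubles its size, so at most $2(b+3)\le4b$ nodes are marked.

Use the marked singletons and the components of the unmarked part as the parts. A component has at most one upward edge leaving it. It has at most one downward edge leaving it, since otherwise it would contain the lowest common ancestor of two marked nodes. It contains no portal of $C$, so it is a cluster. Each component is adjacent to a marked node, so there are at most $12b$ components. ∎

## 4 Ideal Formulations with Logarithmically Many Variables

**Theorem 1.** Fix $n$, $\omega$ and $\varepsilon>0$. There is a constant $C_0$ with the following property. If $\operatorname{conv}(\Omega)$ admits a junction tree of width at most $\omega$, then (1) has an ideal pure formulation with at most $(1+\varepsilon)\log_2N+C_0$ binary variables and size at most $N^{C_0}$. In particular, this holds for every union of polytopes in $\mathbb R^2$.

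We define the formulation in Algorithm 1. A binary vector describes a descent through nested clusters, which may stop early at a hull vertex. Such a vertex has so many codes that, for most objectives, stopping is at least as good as continuing. Proposition 5 lists the points that can remain optimal on a given cone of objectives. Proposition 6 shows that random labels keep this list logarithmically short. Proposition 2 then bounds the size.

Let $a:=9\omega$. Choose a constant $s\ge a$ so large that
$$b:=\left\lfloor\frac{2^{s-a}}{200(s+1)^a}\right\rfloor\quad\text{satisfies}\quad b\ge3\quad\text{and}\quad s\le(1+\varepsilon/2)\log_2b. \tag{4}$$
Take $\mathcal T^*$ from Proposition 4, and set $L:=\max\{1,\lceil\log_bM\rceil\}$ and $r:=sL$.

The *root cluster*, on level 0, consists of all nodes. The *children* of a cluster on level $\ell<L$ are its parts from Lemma 3, and they lie on level $\ell+1$. Clusters on different levels are regarded as distinct. The clusters on level $L$ are singletons.

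The *anchors* of a cluster $C$ are the points of
$$A(C):=\bigcup_{t\text{ a portal of }C}S^t.$$
There are at most $a$ of them, and we number them $v_1(C),v_2(C),\dots$. They belong to $\Omega$, because $V\subseteq\Omega$.

Give the children of each cluster distinct *labels* from $B_0\subseteq\{0,1\}^s$. This is possible since $|B_0|\ge2^{s-a}\ge16b$. The *address* $g(C)$ is the concatenation of the labels on the way from the root cluster to $C$.

> **Algorithm 1.** The fiber $F(z)$.
>
> **Input:** $z=(z^1,\dots,z^L)$ with each $z^\ell\in\{0,1\}^s$.
>
> 1. Let $C$ be the root cluster.
> 2. For $\ell=1,\dots,L$:
>    - if $z^\ell\in B_j$ with $1\le j\le|A(C)|$, return $\{v_j(C)\}$;
>    - else, if $z^\ell$ is the label of a child of $C$, replace $C$ by that child;
>    - else, return $\emptyset$.
> 3. Now $C=\{t\}$. Return $R^t$.

Every fiber lies in $\Omega$, and every $R^t$ is a fiber. By Proposition 1, $Q:=Q(F)$ is an ideal pure formulation for any choice of labels.

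**Definition 3 (active clusters).** Fix a node $t^*$ and a vector $\sigma=(\sigma^1,\dots,\sigma^L)\in\{0,1\}^r$. The root cluster is *active* for $(t^*,\sigma)$. A cluster on level $\ell\ge1$ is active if its parent is active and at least one of the following holds:

- its parent contains $t^*$;
- its label is near $\sigma^\ell$.

Let $W$ consist of $V$ and the vertices of all $R^t$. Call a cone $K\subseteq\mathbb R^n$ *sorting* if, for all $v,v'\in W$, the function $w\cdot(v-v')$ does not take both positive and negative values on $K$. For such a cone, one node $t^*$ maximizes $h_{S^t}(w)$ for all $w\in K$. Likewise, each nonempty $R^t$ has a vertex $p^t$ that is optimal in $R^t$ for all $w\in K$.

**Proposition 5.** Let $K$ be a sorting cone with node $t^*$, and suppose that $q$ clusters are active for $(t^*,\sigma)$. Then $h_Q=h_Y$ on $K\times O_\sigma$ for a set $Y\subseteq Q$ with $|Y|\le(s+1)^aq$.

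*Proof.* For each active cluster $C$ on a level $\ell<L$, put into $Y$ the points
$$\big(v_j(C),\ g(C),\ y,\ \sigma^{\ell+2},\dots,\sigma^L\big),\qquad j\in[|A(C)|],\quad y\in B_j\text{ near }\sigma^{\ell+1}. \tag{5}$$
For each active cluster $\{t\}$ on level $L$ with $R^t\ne\emptyset$, add the point $(p^t,g(\{t\}))$. Then $Y\subseteq Q$ by Algorithm 1, and the bound on $|Y|$ holds.

Take $(w,c)\in K\times O_\sigma$, a binary vector $z$, and $x\in F(z)$. We find a point of $Y$ with objective value at least $w\cdot x+c\cdot z$. Let $C$, on level $\ell$, be the last active cluster that Algorithm 1 visits on input $z$.

*Case 1: $\ell=L$.* Then $C=\{t\}$, and we replace $x$ by $p^t$.

*Case 2: $\ell<L$ and the algorithm stops at $C$.* Then $x=v_j(C)$ and $z^{\ell+1}\in B_j$. If $z^{\ell+1}$ is not near $\sigma^{\ell+1}$, replace it by the vector of $B_j$ given by Lemma 1. Replace all later blocks by those of $\sigma$. Neither change lowers the objective, and the result has the form (5).

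*Case 3: the algorithm moves from $C$ to an inactive child.* Then $t^*\notin C$, and $z^{\ell+1}$ is not near $\sigma^{\ell+1}$. The point $x$ is an anchor of a cluster contained in $C$, or it lies in some $R^t$ with $t\in C$. In either case, $x\in\operatorname{conv}(S^t)$ for some $t\in C$.

The path from $t$ to $t^*$ contains a portal $t'$ of $C$. By Proposition 4(1) and the choice of $t^*$,
$$h_{S^{t'}}(w)\ge h_{S^t}(w)\ge w\cdot x.$$
Hence some anchor satisfies $w\cdot v_j(C)\ge w\cdot x$. Replace $x$ by $v_j(C)$, replace $z^{\ell+1}$ by the vector of $B_j$ given by Lemma 1, and replace the later blocks by those of $\sigma$. The objective does not decrease, and the result has the form (5). ∎

**Proposition 6.** Label the children of each cluster by a uniformly random injection into $B_0$, independently for different clusters. With probability at least $1/2$, every pair $(t^*,\sigma)$ has at most $(32b+s+2)L$ active clusters.

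*Proof.* Put $\beta:=16b$ and $m:=(\beta+s)L$, and fix $(t^*,\sigma)$. Exactly $L+1$ clusters contain $t^*$. Call their other children *seeds*. There are at most $\beta L\le m$ seeds, and they do not depend on the labels. Call all remaining active clusters *extra*. The label of an extra cluster is near the corresponding block of $\sigma$.

Suppose that there are at least $m$ extra clusters. Taking $m$ of them in order of level gives a set $X$ such that the parent of each member is a seed or a member of $X$.

We count the sets $X$ of $m$ clusters of this form. Process the seeds in a fixed order, and then the members of $X$ in order of discovery. For each, record with $\beta$ bits which of its children belong to $X$. The resulting string determines $X$. Its length is fixed and at most $2\beta m$, and it has $m$ ones. So the number of sets is at most
$$\binom{2\beta m}{m}\le(32eb)^m.$$

By Lemma 1 and (4), at most a fraction $1/(200b)$ of $B_0$ is near any given vector. Since sibling labels are drawn without replacement, $j$ given siblings all receive near labels with probability at most $(200b)^{-j}$. Labels below different parents are independent. Thus the probability of at least $m$ extra clusters is at most $(32e/200)^m\le2^{-m}$.

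There are $M2^r\le(b2^s)^L$ pairs $(t^*,\sigma)$. The probability that one of them has at least $m$ extra clusters is at most $(b2^{-16b})^L<1/2$. Otherwise, each pair has at most $L+1+\beta L+m\le(32b+s+2)L$ active clusters. ∎

*Proof of Theorem 1.* By (4) and $M=O(N\log N)$,
$$r\le s+(1+\varepsilon/2)\log_2M\le(1+\varepsilon)\log_2N+O(1).$$

Consider the arrangement in $\mathbb R^n$ of the coordinate hyperplanes and the hyperplanes $w\cdot v=w\cdot v'$ for distinct $v,v'\in W$. By Proposition 4(3), it has $N^{O(1)}$ hyperplanes, and hence $N^{O(1)}$ rays. Each chamber is covered by simplicial cones spanned by $n$ of its rays. So $\mathbb R^n$ is covered by $N^{O(1)}$ pointed sorting cones $K$, each defined by $n$ inequalities.

Choose labels as in Proposition 6. The cones $K\times O_\sigma$ cover $\mathbb R^{n+r}$, and each is defined by $n+r$ inequalities. By Proposition 5, on each of them $h_Q=h_Y$ with $|Y|=O(L)$. By Proposition 2, the size of $Q$ is at most
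$$N^{O(1)}\cdot2^r\cdot2^{\,n+r+O(L)}=N^{O(1)}.$$
In the plane, we may always take $\omega=3$. ∎

**Remark 1.** Given rational vertices and the junction tree, the formulation can be written down in expected polynomial time. A labeling is checked by enumerating the pairs $(t^*,\sigma)$, and the rays are found by enumerating sets of tight inequalities. The exponent $C_0$ from this proof is large, and we make no claim about performance in a solver.

## 5 When the Convex Hull Has Few Vertices

If the convex hull has few vertices, one level of the construction is enough, and the size can be counted more sharply. Let $f_i$ be the number of nonempty faces of $P^i$, and let $f:=\sum_if_i$.

**Theorem 2.** Fix $n$ and $a$. If $\operatorname{conv}(\Omega)$ has $a$ vertices, then (1) has an ideal pure formulation with $\log_2d+O(\log\log2d)$ binary variables and size $O(f\log^{4a+1}d)$.

Let $r\ge a$ be the least integer with $2^{r-a}\ge d(r+1)^{2a}$. Then $2^r=O(d\log^{2a}d)$. We use the sets $B_j$ with $s=r$. By Lemma 1, a greedy choice gives codes $g^1,\dots,g^d\in B_0$ that pairwise differ in more than $2a$ positions. At most one code is near any $\sigma$.

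**Lemma 4.** Each orthant $O_\sigma$ is covered by at most $r^{2a}$ cones $K$ of the following kind. There are linear coordinates $u=u(c)$ with $K=\{u\ge0\}$, and a set $I\subseteq[r]$ with $|I|\le3a$, such that $Z:=\{y:D(y,\sigma)\subseteq I\}$ satisfies:

1. for $y\in Z$, the value $c\cdot(y-\sigma)$ depends only on $u_I$;
2. $h_{B_j}=h_{B_j\cap Z}$ on $K$ for all $j\in[a]$;
3. a code near $\sigma$ lies in $Z$, and every other code $g$ satisfies $c\cdot g\le h_{B_j}(c)$ on $K$ for all $j\in[a]$.

*Proof.* Divide the positions into two sides, the zeros and the ones of $\sigma$. On each nonempty side, list the positions $l_1,\dots,l_p$ of the $p$ smallest values $|c_l|$ in nondecreasing order. Here $p$ is the smaller of $a$ and the size of the side. The at most $r^{2a}$ choices of lists define the cones. On each side, take as coordinates
$$u_{l_1}=|c_{l_1}|,\qquad u_{l_i}=|c_{l_i}|-|c_{l_{i-1}}|\quad(2\le i\le p),\qquad u_l=|c_l|-|c_{l_p}|\quad(l\text{ unlisted}).$$

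Let $I$ consist of the listed positions, together with $D(g,\sigma)$ if a code $g$ is near $\sigma$. Property (1) follows from equation (3), and property (3) follows from Lemma 1.

By Lemma 1, the maximum over $B_j$ is attained at a vector $y$ near $\sigma$. On each side, move the positions of $D(y,\sigma)$ to the beginning of the list. This preserves $|y|$ and does not lower $c\cdot y$, which proves (2). ∎

*Proof of Theorem 2.* Let $v_1,\dots,v_a$ be the vertices of $\operatorname{conv}(\Omega)$. Set $F(g^i):=P^i$, set $F(z):=\{v_j\}$ for $z\in B_j$ with $j\in[a]$, and leave all other fibers empty.

Apply Proposition 2 to the products of an orthant of $\mathbb R^n$ with a cone $K\subseteq O_\sigma$ from Lemma 4. For each $w$, some $v_j$ is optimal over $\Omega$. By Lemma 4(2) and (3), the maximum over $Q(F)$ is therefore attained at a point $(v_j,y)$ with $y\in B_j\cap Z$, or in $P^i\times\{g^i\}$ for the code $g^i$ near $\sigma$, if there is one.

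Substitute $\theta':=\theta-c\cdot\sigma$. By Lemma 4(1), the cone $E$ of Proposition 2 is the product of an orthant in the coordinates $u_l$, $l\notin I$, with a pointed cone in $(w,u_I,\theta')$. The latter is defined by $O(1)$ inequalities, together with one for each vertex of $P^i$ if $g^i$ is near $\sigma$. At any point of the cone, the tight inequalities of this last type correspond to the vertex set of a face of $P^i$, possibly empty.

So $E$ has $r+O(f_i)$ extreme rays if $g^i$ is near $\sigma$, and $r+O(1)$ if no code is. Each code is near at most $(r+1)^a$ vectors $\sigma$. The size is therefore
$$O\big(2^rr^{2a+1}+f(r+1)^{3a}\big)=O(f\log^{4a+1}d).\qquad∎$$

The dependence on $d$ cannot be much improved. Take $d$ algebraically independent points on a line. They lie in the field generated by the coefficients of any pure formulation. Hence a formulation with $r$ binary variables has size at least $d/(r+2)$.

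## 6 A Lower Bound for Embedding Formulations

Call real numbers $\alpha_1,\dots,\alpha_d$ *generic* if $\sum_i\mu_i\alpha_i\ne0$ for every nonzero $\mu\in\mathbb Z^d$ with all $|\mu_i|<2^d$. Generic vectors form an open dense set. The integers $\alpha_i=2^{di}$ are an example.

**Theorem 3.** Fix $n$ and $C\ge1$. There is $\eta>0$ such that the following holds for large $d$. If the numbers $\alpha_i:=\max\{x_1:x\in P^i\}$ are generic, then every embedding formulation (2) with $r\le C\log_2d$ has size at least $d^{\eta\log\log d}$.

*Proof.* Let the formulation have size $m$, and let $H:=\{g^1,\dots,g^d\}$. By Fourier–Motzkin elimination, its projection $Q'$ onto $(x_1,z)$ is described by at most $m':=m^{2^{n-1}}$ inequalities.

Consider one of them with a positive coefficient of $x_1$, written in $\le$ form. The vertices of its face have the form $(\alpha_i,g^i)$, and on this face $x_1$ is an affine function of $z$. If these codes $g^i$ were affinely dependent, Cramer's rule would give an integer affine dependence with coefficients at most $(r+1)!<2^d$ in absolute value. The $\alpha_i$ would satisfy the same relation, contrary to genericity. So the face has at most $r+1$ vertices.

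For each $z\in\operatorname{conv}(H)$, the point of $Q'$ over $z$ with largest $x_1$ lies on such a face. Hence $\operatorname{conv}(H)$ is covered by at most $m'$ simplices with vertices in $H$.

Choose $0<\delta<1$ with $\delta\log_2(eC/\delta)<1/2$, and let $q:=\lceil\delta\log_2d\rceil\le r$. For large $d$,
$$\sum_{j\le q}\binom rj\le(er/q)^q\le(eC/\delta)^q<d.$$
The Sauer–Shelah lemma [11] states that a set of more than $\sum_{j<q}\binom rj$ binary vectors of length $r$ projects onto all of $\{0,1\}^q$ on some $q$ coordinates. Apply such a projection to the covering of $\operatorname{conv}(H)$. By Carathéodory's theorem, $[0,1]^q$ is covered by at most $2^{r+1}m'$ simplices with binary vertices.

By Hadamard's inequality, each of these has volume at most $q^{q/2}/q!\le(e/\sqrt q)^q$. Therefore
$$m^{2^{n-1}}\ge2^{-r-1}(\sqrt q/e)^q.$$
Since $r=O(\log d)$ and $q=\Theta(\log d)$, the result follows. ∎

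## 7 Applications

### 7.1 Univariate Piecewise Linear Functions

**Corollary 1.** Let $\varphi$ be a continuous piecewise linear function with breakpoints $x_0<\dots<x_d$ and distinct consecutive slopes.

1. For fixed $\varepsilon>0$, its graph has an ideal pure formulation with $(1+\varepsilon)\log_2d+O(1)$ binary variables and size $d^{O(1)}$.
2. Every pure formulation of its graph has at least $\log_2d$ binary variables.
3. If $d$ is a large power of two and $x_1,\dots,x_d$ are generic, then every ideal pure formulation with exactly $\log_2d$ binary variables has size at least $d^{\eta\log\log d}$, for an absolute constant $\eta>0$.

*Proof.* Part (1) is Theorem 1 with $N=2d$. A convex subset of the graph lies in one segment, so each segment needs a fiber of its own. This gives (2). If there are exactly $d$ fibers, each is a whole segment. An ideal formulation is then of the form (2), and Theorem 3 applies. ∎

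Thus, in the setting of part (3), an arbitrarily small relative increase in the number of binary variables takes the size from superpolynomial to polynomial.

### 7.2 Obstacle Avoidance

**Corollary 2.** Fix $\varepsilon>0$ and $n$.

1. A planar region that is a union of $d$ triangles has an ideal pure formulation with $(1+\varepsilon)\log_2d+O(1)$ binary variables and size $d^{O(1)}$.
2. A union of $d$ simplices in $\mathbb R^n$ whose convex hull is a box has an ideal pure formulation with $\log_2d+O(\log\log2d)$ binary variables and size $d(\log 2d)^{O(1)}$.

*Proof.* Use Theorem 1 with $N=3d$, and Theorem 2 with $a\le2^n$ and $f=O(d)$. ∎

Part (1) removes all $d+2$ continuous variables of the formulation in [9], at the price of more inequalities. Part (2) applies to a box-shaped workspace with polyhedral obstacles in its interior.

### 7.3 Generalized Special Ordered Sets

Here $N$ is the number of variables. The constraint $\operatorname{SOS}k(N)$ requires $\lambda$ to lie in the standard simplex of $\mathbb R^N$, with its support contained in $k$ consecutive indices.

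**Theorem 4.** For $N>k\ge2$, $\operatorname{SOS}k(N)$ has an ideal pure formulation with $\log_2N+O(\log\log3k)$ binary variables. Besides the simplex constraints, it has at most $2\log_2N+O(k\log^{13}k)$ inequalities.

*Proof.* Put index $v$ in group $\lceil v/k\rceil$, and let $N':=\lceil N/k\rceil$. Let $\gamma^1,\dots,\gamma^{N'-1}$ be a Gray code of length $r':=\lceil\log_2(N'-1)\rceil$. Take $r$, the sets $B_j$ and the codes $g^i$ from Section 5, with $a=3$ and $d=3k$. Let $W_i$ be the set of integers congruent modulo $3k$ to one of $i,\dots,i+k-1$.

For $v$ in group $q$, let $j\in[3]$ satisfy $j\equiv q\pmod3$, and set
$$Z_v:=B_j\cup\{g^i:v\in W_i\},\qquad Z'_v:=\{\gamma^{q-1},\gamma^q\},$$
omitting undefined codes. With $\mathbf e^v$ the unit vectors, let $Q:=\operatorname{conv}\big(\bigcup_v\{\mathbf e^v\}\times Z_v\times Z'_v\big)$. Its extreme points are binary, and $r+r'\le\log_2N+O(\log\log3k)$.

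The fiber over a binary $(z,z')$ is the face of the simplex on $\{v:z\in Z_v,\ z'\in Z'_v\}$. This set lies in two consecutive groups, so its elements differ by less than $2k$. It also lies in some $W_i$, which excludes the differences $k,\dots,2k$. So it lies in $k$ consecutive indices. Conversely, any $k$ consecutive indices lie in the set for some $(g^i,\gamma^q)$. Hence $Q$ is a formulation of $\operatorname{SOS}k(N)$.

A point belongs to $Q$ exactly when $\lambda$ is in the simplex, $z\in\sum_v\lambda_v\operatorname{conv}(Z_v)$, and $z'\in\sum_v\lambda_v\operatorname{conv}(Z'_v)$. Each $\operatorname{conv}(Z'_v)$ is a vertex or an edge of a cube. So the second sum is a box, described by $2r'$ inequalities linear in $(\lambda,z')$. The condition on $z$ reads
$$c\cdot z\le\sum_v\lambda_vh_{Z_v}(c)\qquad\text{for all }c\in\mathbb R^r. \tag{6}$$

On a cone from Lemma 4, $h_{Z_v}=h_{Z_v\cap Z}$ for all $v$. Cut this cone by the $O(1)$ hyperplanes $c\cdot y=c\cdot y'$ with distinct $y,y'\in Z$. They involve only $u_I$. We obtain $O(1)$ cones, each with $r+O(1)$ extreme rays, on which every $h_{Z_v}$ is linear. It suffices to impose (6) at these rays, and their total number is $O(2^rr^7)=O(k\log^{13}k)$. ∎

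**Remark 2.** For $n\ge3$, Theorem 1 needs the junction tree assumption in its proof, so it does not cover the graphs of general bivariate piecewise linear functions. We do not know whether the assumption can be dropped.
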